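# Hybrid Limit Cycles of Affine Systems Can Have Arbitrarily Small Robustness Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lou, Li, and Sanfelice proved that asymptotic stability of a transversal hybrid limit cycle is robust: for each tolerance $\varepsilon$, the flow and jump sets can be inflated by some positive amount, and solutions still end up within $\varepsilon$ of the cycle. We show that this margin obeys no general lower bound, even for affine data in a fixed dimension. There is a (very large) integer $n$ such that, for every positive nondecreasing function $\psi$, some hybrid system on $\mathbb R^n$ with an affine flow map, an affine jump map, and a hyperplane as jump set has an asymptotically stable hybrid limit cycle whose margin is at most $\psi(\varepsilon)$ for all small $\varepsilon$. The same system converges arbitrarily slowly and is arbitrarily sensitive to worst-case errors in its Poincaré map. Its cycle has one jump per period and eight multipliers on the unit circle. With four such multipliers, the conclusions hold along a sequence of tolerances. With at most one, analytic data always give a power-law lower bound. The proof shows that affine hybrid systems realize every polynomial recurrence near a rest point exactly, and combines this with a mode-locking construction that depends only on a finite jet.

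## I. Introduction

### A. Motivation

The robustness theorems of [1] are qualitative. They say that, for each $\varepsilon>0$, small enough perturbations of an asymptotically stable hybrid limit cycle cause an ultimate error of at most $\varepsilon$. The perturbation may be noise, an inflation of the flow and jump sets, or an error in the computed Poincaré map. To use these theorems, one needs to know how small is small enough.

This question is examined numerically in [1]. For a congestion control model with affine data, the admissible inflation is about $2.8\varepsilon$ [1, Example 7.9]. One might expect a linear law, or at least a power law, for all affine systems, since an asymptotically stable equilibrium of an affine differential or difference equation has a linear margin. We show that no law of any kind survives when the two are coupled through a hyperplane.

### B. Related Work

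The Poincaré method for systems with impacts is developed in [3], and the robustness theory behind [1] in [2]. Veer, Rakesh, and Poulakakis [4] prove that asymptotic stability of the fixed point is equivalent to local input-to-state stability of the cycle, with class-$\mathcal K$ gains. Burden, Revzen, and Sastry [5] study finite-time collapse onto an invariant manifold near a hybrid cycle, which also occurs in our examples. Limit cycles and chaos in planar hybrid systems with linear flows are studied in [6].

For polynomial differential equations, asymptotic stability is known to be badly behaved. Polynomial and analytic Lyapunov functions may fail to exist [7], [8], and stability problems are undecidable [9], [10]. Closest in spirit is [11, Theorem 11.1]. It gives globally asymptotically stable polynomial vector fields on $\mathbb R^5$ with no Lyapunov germ definable in an exponentially bounded o-minimal structure.

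Adding a timer to such a field produces a hybrid limit cycle, but its data are nonlinear. Passing to affine data raises a further difficulty. Our realization reproduces only a finite jet of a given map, and the truncation error is far larger than the margins we seek. The construction must therefore work in the presence of unknown higher-order terms.

Several ingredients are borrowed. Storing monomials of past inputs in a linear register comes from realization theory [12]. The perturbation argument for mode locking is classical [13], [14]. Lemma 5.2 is a variant of F. Riesz's rising sun argument. Alternating between two Liouville-type parameters to cover all scales is a device of Yoccoz, used in [15].

### C. Contributions

- Every polynomial recurrence is realized near a rest point by the flight times of an affine hybrid system, and inflation acts on it as an additive input (Theorem 4.1). Hence every finite jet with a cyclic linear part occurs on an attracting invariant manifold of such a system's Poincaré map (Lemma 4.3).
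- In a fixed dimension, affine systems have asymptotically stable cycles whose margin is below any prescribed positive nondecreasing function at all small tolerances. Corresponding bounds hold for settling and for errors in the Poincaré map (Theorem 6.2). These cycles have eight multipliers on the unit circle. Four suffice along a sequence of tolerances.
- For comparison, a standard reduction gives a power law for analytic data with at most one multiplier on the unit circle (Proposition 3.3).

### D. Organization and Notation

Section II gives an example and Section III the definitions. Section IV contains the realization results. Section V constructs the underlying family of maps, and Section VI proves the main theorem.

**Notation.** We write $|x|$ for the Euclidean norm, $|x|_{\mathcal O}$ for the distance to a set $\mathcal O$, and $\|y\|$ for the maximum norm. For a polynomial $Q$, $\|Q\|_1$ is the sum of the absolute values of its coefficients. Thus $|Q(y)|\le\|Q\|_1$ when $\|y\|\le1$. A *flight* is an interval of flow between consecutive jumps.

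## II. Motivational Example

**Example 2.1.** Let the state $(\tau,\xi_1,\xi_2,\xi_3)$ flow according to
$$\dot\tau=1,\qquad \dot\xi_1=1,\qquad \dot\xi_2=2\xi_1,\qquad \dot\xi_3=3\xi_2$$
while $\tau\le0$. At $\tau=0$, let it jump according to
$$\tau^+=-1-\xi_1+\xi_3,\qquad \xi^+=(-1,1,-1).$$
A flight of length $1+v$ ends with $\xi=(v,v^2,v^3)$, so the next flight has length $1+v-v^3$. The cycle $v=0$ is asymptotically stable. If every jump is late by a small time $\nu$, the recurrence becomes $v^+=v-v^3+\nu$, and $v$ settles at $\nu^{1/3}$.

The data are affine, yet the margin is only of order $\varepsilon^3$. The nonlinearity enters through the length of the flight.

## III. Definitions and Basic Properties

### A. Hybrid Systems and Hybrid Limit Cycles

We consider systems
$$\mathcal H:\qquad \dot x=f(x)\quad x\in C,\qquad\qquad x^+=g(x)\quad x\in D,\tag{1}$$
where $C=\{h\ge0\}$ and $D=\{h=0,\ L_fh\le0\}$. Solutions $\phi(t,j)$ are understood as in [2]. The system is *affine* if $f$, $g$, and $h$ are affine. The restriction $\mathcal H|_M$ has flow set $M\cap C$ and jump set $M\cap D$. As in [1, Assumption 4.1], we require the following.

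**Assumption 3.1.** The set $M$ is compact, $f$ and $h$ are continuously differentiable, $g$ is continuous, $L_fh<0$ on $M\cap D$, and $g(M\cap D)$ is disjoint from $M\cap D$.

A *hybrid limit cycle* $\mathcal O$ is the range of a complete solution satisfying $\phi(t+T^*,j+1)=\phi(t,j)$ for some $T^*>0$. It meets $M\cap D$ in a single point $x^*$ [1]. This point is fixed by the *hybrid Poincaré map* $P$, which sends the state just before a jump to the state just before the next one.

The *multipliers* of $\mathcal O$ are the eigenvalues of the derivative of $P$ at $x^*$, counted with algebraic multiplicity. Those of modulus one are called *critical*.

The cycle is *asymptotically stable* if it is Lyapunov stable and all maximal solutions starting near it are complete and converge to it. It is *globally asymptotically stable for $\mathcal H|_M$* if the latter holds for all maximal solutions to $\mathcal H|_M$.

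### B. Robustness Margins

For $\nu\ge0$, the inflated system $\mathcal H^\nu$ has the same maps $f$ and $g$, with flow set $\{h\ge-\nu\}$ and jump set $\{|h|\le\nu,\ L_fh\le0\}$. Its set of solutions grows with $\nu$.

**Definition 3.2.** Let $K$ be a compact neighborhood of $\mathcal O$ and let $\varepsilon>0$.

1. The *margin* $\bar\nu_K(\varepsilon)$ is the supremum of those $\nu$ for which every complete solution to $\mathcal H^\nu|_M$ from $K$ satisfies $\limsup_{t+j\to\infty}|\phi(t,j)|_{\mathcal O}\le\varepsilon$.
2. The *settling number* $J_K(\varepsilon)$ is the supremum of those $j$ for which some solution to $\mathcal H|_M$ from $K$ has $|\phi(t,j)|_{\mathcal O}>\varepsilon$ for some $t$.

For $K$ in the basin of attraction, [1, Theorem 7.8] provides $\beta\in\mathcal{KL}$ and an inflation for which solutions from $K$ satisfy
$$|\phi(t,j)|_{\mathcal O}\le\beta(|\phi(0,0)|_{\mathcal O},t+j)+\varepsilon .\tag{2}$$
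Any such inflation is at most $\bar\nu_K(\varepsilon)$, whatever $\beta$ is.

**Proposition 3.3.** Let Assumption 3.1 hold with $f,g,h$ analytic. Let $\mathcal O$ be an asymptotically stable hybrid limit cycle in the interior of $M$, with at most one critical multiplier. Then there are a compact neighborhood $K$, an odd integer $k$, and $c_0>0$ such that $\bar\nu_K(\varepsilon)\ge c_0\varepsilon^k$ for all small $\varepsilon$. If no multiplier is critical, one can take $k=1$.

*Proof.* For small $\nu$, a complete inflated solution starting near $\mathcal O$ follows $\mathcal O$ and cannot jump until it is near $x^*$. It must then jump at a point with $|h|\le\nu$. By transversality, this point is within $O(\nu)$ of the point $x_j$ where its flow line meets $D$. While $x_j$ stays near $x^*$, we therefore have $|x_{j+1}-P(x_j)|=O(\nu)$, and the next flight lies within $O(|x_j-x^*|+\nu)$ of $\mathcal O$. It suffices to show that such sequences stay near $x^*$ and satisfy $\limsup|x_j-x^*|=O(\nu^{1/k})$.

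The fixed point is asymptotically stable for the analytic map $P$, so no multiplier has modulus above one. If none is critical, $P$ is a contraction in a suitable norm, and the claim holds with $k=1$.

Otherwise, replace $P$ by $P\circ P$. Choose coordinates $(u,w)$ and a norm in which its linear part is $\operatorname{diag}(1,B)$ with $|B|<1$. The equation $P_w(u,w)=w$ has an analytic solution $w_0(u)=O(u^2)$. Since the fixed point is isolated,
$$p(u):=P_u(u,w_0(u))-u=-\alpha u^k+O(u^{k+1})$$
for some $\alpha\ne0$ and $k\ge2$. With $\tilde w=w-w_0(u)$, near the origin we have
$$u^+=u+p(u)+o(|\tilde w|),\qquad \tilde w^+=B\tilde w+o(|\tilde w|+|u|^k).$$
If $k$ is even or $\alpha<0$, one of the functions $\pm u-|\tilde w|$ increases along orbits wherever it is positive. This contradicts asymptotic stability, so $k$ is odd and $\alpha>0$.

The Lipschitz function $V=|u|+|\tilde w|$ then satisfies $V^+\le V-c_1V^k+O(\nu)$ along the perturbed sequences, for some $c_1>0$. The claim follows. ∎

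## IV. Realization by Affine Hybrid Systems

### A. Polynomial Recurrences

Let $Q(y)=\sum_\alpha q_\alpha y^\alpha$ be a polynomial in $m$ variables, of degree at most $d$ with $d\ge1$, and with $Q(0)=0$. For a real sequence $(v_j)_{j\ge0}$, write $y_j=(v_j,\dots,v_{j+m-1})$. The recurrence
$$v_{j+m}=Q(y_j)\tag{3}$$
has the form $y_{j+1}=S_Q(y_j)$, where $S_Q$ deletes the first entry of $y$ and appends $Q(y)$. We call $Q$ *asymptotically stable* if the origin is locally asymptotically stable for $S_Q$.

Define a system $\mathcal H_Q$ with state $x=(\tau,\xi^1,\dots,\xi^m)$. The entries of $\xi^i$ are indexed by the multi-indices in $\mathbb N^i$ of degree at most $d$. The dimension is
$$n=\sum_{i=0}^m\binom{d+i}{i}=\binom{d+m+1}{m}.$$
Write an index of $\xi^i$ as $(\alpha,k)$ with $\alpha\in\mathbb N^{i-1}$. Put $\xi^0=1$ and $\ell_Q(x)=\sum_\alpha q_\alpha\xi^m_\alpha$. The data are $h(x)=-\tau$ and
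$$\begin{aligned}\dot\tau&=1,&\dot\xi^i_{\alpha,k}&=k\,\xi^i_{\alpha,k-1},\\ \tau^+&=-1-\ell_Q(x),\qquad&(\xi^i_{\alpha,k})^+&=(-1)^k\xi^{i-1}_\alpha .\end{aligned}\tag{4}$$
These data are affine, and $Q$ appears in only one row of the jump map.

For $y\in\mathbb R^m$, let $E(y)$ be the value of $(\xi^1,\dots,\xi^m)$ in which $\xi^i$ lists the monomials in the last $i$ entries of $y$.

**Theorem 4.1.** The system $\mathcal H_Q$ has the hybrid limit cycle
$$\mathcal O=\{(\tau,E(0,\dots,0,\tau)):-1\le\tau\le0\},$$
with period $1$ and $x^*=(0,E(0))$. Moreover:

1. $P(0,E(y))=(0,E(S_Q(y)))$ for small $y$, and $P^m$ maps a neighborhood of $x^*$ in $D$ into $\{0\}\times E(\mathbb R^m)$. The nonzero multipliers are the nonzero eigenvalues of the linear part of $S_Q$.
2. If $Q$ is asymptotically stable, there is a compact neighborhood $M$ of $\mathcal O$ satisfying Assumption 3.1 such that $\mathcal O$ is globally asymptotically stable for $\mathcal H_Q|_M$. One can take $M\cap D$ within distance $1$ of $x^*$.
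3. For each neighborhood $U$ of $\mathcal O$ there is $\delta>0$ with the following property. If $|v_j|\le\delta$ and $|v_{j+m}-Q(y_j)|\le\nu$ for all $j$, then $\mathcal H_Q^\nu$ has a complete solution in $U$ with
$$|\phi(t,j)|_{\mathcal O}\ge\tfrac12(\|y_{j+1}\|-\nu)\qquad\forall(t,j)\in\operatorname{dom}\phi .$$

*Proof.* After a jump from $x$ and a flow of length $1+v$, the state $\hat x$ is given by
$$\hat\tau=v-\ell_Q(x),\qquad \hat\xi^i_{\alpha,k}=v^k\xi^{i-1}_\alpha .\tag{5}$$
If $\xi=E(y)$, then $\ell_Q(x)=Q(y)$, and $\hat\xi$ is obtained by deleting the first entry of $y$, appending $v$, and applying $E$. Nominal jumps occur at $\hat\tau=0$. This gives the cycle and the first identity in item 1.

By (5) and induction, $m$ flights of lengths $1+v_1,\dots,1+v_m$ end with $\xi=E(v_1,\dots,v_m)$, whatever the initial state. Since $E$ is an embedding, the rest of item 1 follows.

For item 2, note that $x^*$ is asymptotically stable for $P$ by item 1. Let $\Sigma$ be the union of a small closed ball around $x^*$ in $D$ and its forward images. The images eventually lie in the ball, so $\Sigma$ is compact. Also $P(\Sigma)\subset\Sigma$, and $P^j\to x^*$ on $\Sigma$. If the ball is small enough, then $|\ell_Q|\le1/2$ and $|x-x^*|\le1$ on $\Sigma$.

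Let $\pi(x)$ be the point where the flow line through $x$ meets $D$. The map $(\tau,\pi)$ is a diffeomorphism from $\mathbb R^n$ to $\mathbb R\times D$. Set
$$M=\{x:\ -2\le\tau\le1,\ \pi(x)\in\Sigma\}.$$
We have $L_fh=-1$ and $M\cap D=\Sigma$. A jump from $x\in\Sigma$ lands where $-3/2\le\tau\le-1/2$ and $\pi=P(x)$. Thus Assumption 3.1 holds and maximal solutions are complete.

Along a solution, $\pi$ is constant during flows and is updated by $P$ at jumps. After a jump from $x$, the timer runs through $[-1-\ell_Q(x),0]$. Since $\mathcal O=\{\pi=x^*,\ -1\le\tau\le0\}$ and $\ell_Q(x^*)=0$, item 2 follows.

For item 3, start at $g(0,E(y_0))$ and give flight $j$ the length $1+v_{j+m}$. At elapsed time $t$ in this flight, the state is
$$\big(t-1-Q(y_j),\ E(v_{j+1},\dots,v_{j+m-1},t-1)\big).$$
It lies in $U$ if $\delta$ is small. The flight ends with $|\tau|\le\nu$, so this defines a solution to $\mathcal H_Q^\nu$.

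Let $Ax\in\mathbb R^m$ be the vector of degree-one entries of $\xi^m$ minus $(0,\dots,0,\tau)$. The linear map $A$ vanishes on $\mathcal O$ and satisfies $\|Ax\|\le2|x|$. During flight $j$ it equals $S_Q(y_j)$, whose norm is at least $\|y_{j+1}\|-\nu$. ∎

**Example 4.2.** Take $Q(v)=v-v^k$ with $k\ge3$ odd. Item 3, applied to the constant sequence $v_j=4\varepsilon$, gives $\bar\nu_K(\varepsilon)\le(4\varepsilon)^k$ for small $\varepsilon$. So every odd exponent in Proposition 3.3 is needed, already for affine data.

### B. Finite Jets

**Lemma 4.3.** Let $F$ be analytic near the origin of $\mathbb R^m$, with $F(0)=0$ and linear part $L$. Suppose that $l,lL,\dots,lL^{m-1}$ are independent for some linear functional $l$. For each $d\ge1$ there are a polynomial $Q$ of degree at most $d$, with $Q(0)=0$, and a local analytic diffeomorphism $\Theta$ fixing the origin such that
$$\Theta^{-1}\circ S_Q\circ\Theta(z)=F(z)+O(|z|^{d+1}).$$
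If $F$ depends analytically on parameters and $L$ is fixed, then so do $Q$ and $\Theta$. The domains and the estimate are then uniform on compact parameter sets.

*Proof.* Put $\Theta=(l,\ l\circ F,\dots,l\circ F^{m-1})$. Its derivative at the origin is invertible. The map $\Theta\circ F\circ\Theta^{-1}$ deletes the first entry and appends $l\circ F^m\circ\Theta^{-1}$. Let $Q$ be the Taylor polynomial of degree $d$ of this last function. The inverse function theorem with parameters and Taylor's theorem give the claims. ∎

## V. Stable Maps Close to Maps with Trapped Orbits

### A. A Rotation Number with Plateaus

Put $w(\theta,\zeta)=3-\cos\theta-\cos\zeta\in[1,5]$ and consider
$$\frac{d\zeta}{d\theta}=a+\frac b{w(\theta,\zeta)} .\tag{6}$$
We use the following standard facts about circle maps [16, Ch. 11]. For fixed $b$, the rotation number $\rho(a)=\lim_{\theta\to\infty}\zeta(\theta)/\theta$ exists, does not depend on the solution, and is continuous and nondecreasing in $a$. There is a constant $C_0$ such that, for $a\in[-1,4]$, every solution satisfies
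$$|\zeta(\theta'')-\zeta(\theta')-\rho(a)(\theta''-\theta')|\le C_0\qquad\forall\theta',\theta''.\tag{7}$$

**Lemma 5.1.** There is $b\in(0,1)$ for which $\rho$ takes each rational value on an interval of positive length.

*Proof.* Fix $p/q$ in lowest terms. Let $Z(a,b,\zeta_0)=\zeta(2\pi q)-\zeta_0-2\pi p$, where $\zeta(0)=\zeta_0$. If $Z(a,b,\cdot)$ has a zero, the rotation number is $p/q$.

The function $Z$ is analytic, $\partial_aZ>0$, and $Z\to\pm\infty$ as $a\to\pm\infty$. Hence $Z(a(b),b,0)=0$ defines an analytic function $a(b)$ on $\mathbb R$, with $a(0)=p/q$. If $Z(a(b),b,\cdot)$ is not identically zero, then $Z(a,b,\cdot)$ changes sign for all $a$ in a short interval on one side of $a(b)$. This is the required plateau.

The derivative of $Z(a(b),b,\zeta_0)$ at $b=0$ is
$$2\pi q\,a'(0)+\int_0^{2\pi q}\frac{d\theta}{w(\theta,\zeta_0+p\theta/q)} .$$
The expansion $1/w=\sum_k3^{-k-1}(\cos\theta+\cos\zeta)^k$ shows that every Fourier coefficient of $1/w$ is positive. The harmonic $e^{i(q\zeta-p\theta)}$ therefore makes the integral nonconstant in $\zeta_0$.

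So, for some $\zeta_0$, the analytic function $b\mapsto Z(a(b),b,\zeta_0)$ is not identically zero, and it has only countably many zeros. Choose $b$ outside these sets for all $p/q$. ∎

Fix this $b$ and define
$$\kappa(a,s)=\frac{\rho(a+s)-\rho(a)}{s^2}\qquad(s>0).$$
Call $a$ *regular* if $\kappa(a,s)\to\infty$ as $s\searrow0$. Since $a\le\rho(a)\le a+1$, the function $\rho(a)-a/2$ attains its minimum over $[0,\infty)$ at some $a_0\in[0,2]$. Then $\kappa(a_0,s)\ge1/(2s)$, so $a_0$ is regular.

The next lemma lets us nearly prescribe the infimum of $\kappa$ while keeping regularity.

**Lemma 5.2.** Let $a$ be regular, let $0<c'<c$ and $B>a$, and suppose that $\kappa(a,s)\ge c$ for $0<s\le B-a$. Then there are regular points $a'\in(a,B)$, arbitrarily close to $a$, with
$$c'\le\inf_{0<s\le B-a'}\kappa(a',s)<c .$$

*Proof.* We have $\rho(a+s)>\rho(a)$ for all $s>0$. By Lemma 5.1, there is $u_0\in(a,B)$, as close to $a$ as we wish, such that $\rho$ is constant on an interval beginning at $u_0$.

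Consider the set of $u\in[a,u_0]$ such that
$$\rho(x)-\rho(u)\ge c(x-u)^2\qquad\forall x\in[u,B].$$
It is closed, contains $a$, and does not contain $u_0$. Let $u<u_0$ be its largest element. On $[u,B]$,
$$\Phi(x):=\rho(x)-\rho(u)-c'(x-u)^2\ge(c-c')(x-u)^2,$$
and $\Phi(u)=0$.

Choose $u_1\in(u,u_0)$ with $\Phi(u_1)<(c-c')(u_0-u)^2$, and let $a'$ minimize $\Phi$ on $[u_1,B]$. Then $u<a'<u_0$. Maximality of $u$ gives the strict upper bound. For $0<s\le B-a'$, the inequality $\Phi(a'+s)\ge\Phi(a')$ reads
$$\kappa(a',s)\ge c'+\frac{2c'(a'-u)}s .$$
This gives the lower bound and the regularity of $a'$. ∎

### B. The Family of Maps

Let $\mu=(a,c)\in\Lambda:=[-1,3]\times[1,2]$. For $z=(z_1,z_2)\in\mathbb C^2\cong\mathbb R^4$, put
$$r=|z_1|^2+|z_2|^2,\qquad \Delta=|z_1|^2-|z_2|^2,$$
and
$$\begin{aligned}\omega_1&=r^2\big(3r^3-8\operatorname{Re}(z_1^6+z_2^6)\big),\\ \omega_2&=(a+r)\omega_1+br^5,\\ \gamma&=r\big(\omega_2-(\rho(a)+cr^2)\omega_1\big).\end{aligned}$$
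Near the origin, define
$$F_\mu(z)=e^{-\gamma/2}\Big(e^{i(\pi/3+\omega_1/6)}\sqrt{1-\Delta}\;z_1,\ \ e^{i(2\pi/3+\omega_2/6)}\sqrt{1+\Delta}\;z_2\Big).\tag{8}$$

The square roots drive $\Delta$ toward zero. There, the arguments of $z_1^6$ and $z_2^6$ approximately follow (6) with $a+r$ in place of $a$. The factor $e^{-\gamma/2}$ makes $1/r$ drift with the sign of $\kappa(a,r)-c$. Lemma 5.3 makes this description precise.

The eigenvalues of the linear part of $F_\mu$ are the four nonreal sixth roots of unity. By Vandermonde's formula, $l(z)=\operatorname{Re}(z_1+z_2)$ satisfies the hypothesis of Lemma 4.3. Apply that lemma with $d=18$, treating $a$, $\rho(a)$, and $c$ as three parameters. We obtain polynomials $Q_\mu$ in four variables, continuous in $\mu$, and maps
$$G_\mu:=\Theta_\mu^{-1}\circ S_{Q_\mu}\circ\Theta_\mu=F_\mu+O(|z|^{19}).\tag{9}$$

The rest of this section uses only (9) and the continuity of $G_\mu(z)$ in $(\mu,z)$. All $O(\cdot)$ terms are uniform in $\mu\in\Lambda$. An *orbit* is a sequence $z(j+1)=G_\mu(z(j))$ in a fixed small ball $\{r\le r_*\}$, and $r_j$ is the value of $r$ at $z(j)$.

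Since $\gamma=O(r^6)$, equations (8) and (9) give
$$\begin{aligned}r^+&=(r-\Delta^2)e^{-\gamma}+O(r^{10})=r-\Delta^2+O(r^7),\\ \Delta^+&=\Delta(1-r)e^{-\gamma}+O(r^{10}).\end{aligned}\tag{10}$$

Let $T_k=\{|\Delta|\le r^k\}$ for $k=3,5$. On $T_k$,
$$|\Delta^+|\le r^k(1-r+O(r^5)),\qquad (r^+)^k=r^k(1+O(r^5)).$$
Thus, for small $r_*$, orbits do not leave $T_3$ or $T_5$ after entering them. Outside $T_3$, we have $r^+\le r-r^6/2$.

On $T_3$, we have $|z_i|^2=\frac r2(1+O(r^2))$. Along a nonzero orbit in $T_3$, choose real arguments $\theta_j$ of $z_1^6$ and $\zeta_j$ of $z_2^6$ whose increments are $\omega_1+O(r_j^9)$ and $\omega_2+O(r_j^9)$. With $w_j=w(\theta_j,\zeta_j)$, this gives
$$\begin{aligned}\sigma_j:=\theta_{j+1}-\theta_j&=r_j^5\big(w_j+O(r_j^2)\big),\\ \zeta_{j+1}-\zeta_j&=\sigma_j\big(a+r_j+b/w_j+O(r_j^2)\big).\end{aligned}\tag{11}$$
In particular, $r_j^5/2\le\sigma_j\le6r_j^5$.

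Inverting the first line of (10) on $T_3$ gives $1/r^+-1/r=\Delta^2/r^2+\gamma/r+O(r^8)$. Therefore
$$\frac1{r_{j+1}}-\frac1{r_j}=\frac{\Delta_j^2}{r_j^2}+(\zeta_{j+1}-\zeta_j)-\big(\rho(a)+cr_j^2+O(r_j^3)\big)\sigma_j .\tag{12}$$
The first term on the right is nonnegative. On $T_5$ it is at most $r_j^8$ and can be absorbed into the error.

**Lemma 5.3.** For each $\eta\in(0,1/10]$ there is $s_\eta>0$ such that the following hold for all $s\in(0,s_\eta]$ and $\mu\in\Lambda$.

1. If $\kappa(a,s)\ge(1+\eta)^3c$, then no orbit passes from $r<(1+\eta/2)s$ to $r\ge(1+\eta)s$. Moreover, no orbit satisfies $(1+\eta/2)s\le r_j\le(1+\eta)s$ for all $j\le0$.
2. If $\kappa(a,s)\le(1-\eta)^3c$, then no orbit in $T_5$ passes from $r\ge s$ to $r\le(1-\eta)s$.

*Proof.* For item 1, consider times $j_1\le j<j_2$ at which the orbit lies in $T_3$ and in the shell $(1+\eta/2)s\le r\le(1+\eta)s$. Join the points $(\theta_j,\zeta_j)$ by segments, each of length $O(s^5)$.

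Since $r_j-s\ge\eta s/2$, equation (11) shows that, for small $s$, this polygon has slope at least $a+s+b/w(\theta,\zeta)$ at each of its points. The scalar comparison theorem and (7) give
$$\zeta_{j_2}-\zeta_{j_1}\ge\rho(a+s)(\theta_{j_2}-\theta_{j_1})-C_0 .$$
Sum (12) and use $\kappa(a,s)-c(1+\eta)^2\ge\eta$. For small $s$, we obtain
$$\frac1{r_{j_2}}-\frac1{r_{j_1}}\ge\frac{\eta s^2}2(\theta_{j_2}-\theta_{j_1})-C_0 .\tag{13}$$

Suppose that an orbit crosses the shell outward. Let $j_2$ be the first time with $r\ge(1+\eta)s$, and let $j_1-1$ be the last earlier time with $r<(1+\eta/2)s$. Since $r$ increases at step $j_1-1$, the orbit lies in $T_3$ from then on. By (10), $r_{j_1}\le(1+\eta/2)s+O(s^7)$. The left side of (13) is then at most $-\eta/(3s)$, which is impossible for small $s$.

Next, suppose that an orbit stays in the shell for all $j\le0$. If it were outside $T_3$ at one of these times, it would be outside at all earlier times. Then $r$ would grow by at least $s^6/2$ at each backward step, which is impossible. So the orbit lies in $T_3$, and (13) fails as $j_1\to-\infty$.

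For item 2, use the shell $(1-\eta)s\le r\le(1-\eta/2)s$. There the polygon has slope at most $a+s+b/w$. On $T_5$, summing (12) gives, for small $s$,
$$\frac1{r_{j_2}}-\frac1{r_{j_1}}\le s^2\big(\kappa(a,s)-c(1-\eta)^2+O(s)\big)(\theta_{j_2}-\theta_{j_1})+C_0\le C_0 .$$
For an inward crossing, let $j_2$ be the first time with $r\le(1-\eta)s$, and let $j_1-1$ be the last earlier time with $r>(1-\eta/2)s$. Since $r^+=r+O(r^7)$ on $T_5$, we have $r_{j_1}\ge(1-\eta/2)s-O(s^7)$. The left side is then at least $\eta/(3s)$, again a contradiction. ∎

### C. Marginal Parameters

Choose $s_0>0$ such that $2s_0\le\min\{r_*,s_{1/10}\}$ and $\kappa(a_0,s)>3$ for $s\le2s_0$. Let $I\subset(-1,3)$ be an open interval around $a_0$ on which $\kappa(\cdot,s_0)>3$, and put $\mathcal V=I\times(1,2)$. Since $3>2(1.1)^3$, Lemma 5.3 shows that, for $\mu\in\mathcal V$, orbits from $\{r\le s_0\}$ stay in $N=\{r\le2s_0\}$.

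For $\mu\in\mathcal V$, let $R(\mu)$ be the largest value of $r$ on orbits in $N$ that are defined for all $j\in\mathbb Z$. A diagonal argument shows that the maximum is attained and that $R$ is upper semicontinuous. We need three further properties.

**(R1)** *If $R(\mu)=0$, then $Q_\mu$ is asymptotically stable.*

Indeed, $G_\mu^j\to0$ uniformly on $\{r\le s_0\}$. Otherwise, a limit of shifted orbits would be a nonzero two-sided orbit in $N$. Uniform convergence and continuity give Lyapunov stability.

**(R2)** *If $s\le s_\eta$ and $\kappa(a,s)\ge(1+\eta)^3c$, then $R(\mu)\ne(1+\eta)s$.*

Otherwise, take a two-sided orbit with $r_0=R(\mu)=(1+\eta)s$. The first assertion of item 1 of Lemma 5.3 confines its past to the shell, contrary to the second assertion.

In particular, for regular $a$, the function $R(a,\cdot)$ omits an interval $(0,\delta_a]$. By upper semicontinuity, the set $\{c:R(a,c)=0\}$ is then open.

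**(R3)** *If $a$ is regular and $R(\mu)>0$, there is a two-sided orbit with $0<\inf r_j\le\sup r_j\le R(\mu)$.*

Take a two-sided orbit with $r_0=R(\mu)$. Item 1 of Lemma 5.3, applied with a small $s$, bounds its past away from zero. A limit of backward shifts of this orbit has the stated property.

Define
$$X=\{(a,c)\in\mathcal V:\ a\text{ is regular},\ R(a,c)=0\}.$$
By (R2) and the choice of $s_0$, the set $X$ contains $\{a_0\}\times(1,2)$. Call $(a,c)\in\mathcal V$ *marginal* if it lies in the closure of $X$, $a$ is regular, and $R(a,c)>0$.

**Proposition 5.4.** Every open set $W\subset\mathcal V$ that meets $X$ contains a marginal parameter.

*Proof.* Take $(a,c)\in W\cap X$ and put
$$c_-=\frac{(1-\eta)c}{(1+\eta)^3},\qquad c_+=\frac c{(1-\eta)^3}.$$
Choose $\eta$ so small that $\{a\}\times[c_-,c_+]\subset W$ and $R(a,c_-)=0$. Then choose $\delta>0$ such that $2\delta\le\min\{s_\eta,s_0\}$ and $\kappa(a,s)\ge c$ for $s\le2\delta$.

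For all $a'\in(a,a+\delta)$ close enough to $a$, we have $\{a'\}\times[c_-,c_+]\subset W$ and $R(a',c_-)<\delta$. Apply Lemma 5.2 with $B=a+2\delta$ and $c'=(1-\eta)c$. It gives such a point $a'$ that is regular and satisfies
$$\kappa(a',s)\ge(1+\eta)^3c_-\quad\text{for all }s\le\delta,$$
$$\kappa(a',s_1)<(1-\eta)^3c_+\quad\text{for some }s_1\le2\delta .$$

The first inequality and (R2) force $R(a',c_-)=0$.

At the parameter $(a',c_+)$, start an orbit with $\Delta=0$ and $r=s_1$. It stays in $N\cap T_5$ and, by item 2 of Lemma 5.3, in $\{r>(1-\eta)s_1\}$. Its limit set shows that $R(a',c_+)>0$.

The set of $\tilde c\in[c_-,c_+]$ with $R(a',\tilde c)>0$ is closed by (R2), contains $c_+$, and does not contain $c_-$. If $c^*$ is its least element, then $(a',c^*)$ is marginal. ∎

## VI. Arbitrarily Small Robustness Margins

### A. Fragile Recurrences

Let $\mathcal Q_4=\{Q_\mu:\mu\in\Lambda\}$. For $Q_1,Q_2\in\mathcal Q_4$, consider the cascade
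$$v_{j+4}=Q_1(v_j,\dots,v_{j+3})+u_j,\qquad u_{j+4}=Q_2(u_j,\dots,u_{j+3}).\tag{14}$$
Eliminating $u$ gives a recurrence (3) for $v$, of order $8$ and degree at most $324$. Denote its polynomial by $Q_1*Q_2$, and let $\mathcal Q_8$ be the set of all such polynomials. Both $\mathcal Q_4$ and $\mathcal Q_8$ are compact.

The change of variables from $(v_j,\dots,v_{j+7})$ to $(v_j,\dots,v_{j+3},u_j,\dots,u_{j+3})$ is a triangular polynomial automorphism fixing the origin. Fix $C_1\ge1$, depending only on $\mathcal Q_4$, that is a Lipschitz constant for these changes of variables on the unit cube and for the operation $*$ in each argument.

We use the standard total stability property; see [2, Ch. 7]. Suppose that the origin is locally asymptotically stable for a continuous map $S$. Then solutions of $y_{j+1}=S(y_j)+e_j$ stay in any given neighborhood of the origin when $y_0$ and $\sup\|e_j\|$ are small enough. They converge to the origin if, in addition, $e_j\to0$. In particular, $Q_1*Q_2$ is asymptotically stable when $Q_1$ and $Q_2$ are.

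Given a positive function $\chi$, call $Q\in\mathcal Q_m$ *fragile at $(\varepsilon,\delta)$* if there is $Q'\in\mathcal Q_m$ with $\|Q'-Q\|_1\le\chi(\varepsilon)$ whose recurrence has a solution satisfying $\varepsilon\le\|y_j\|\le\delta$ for all $j\ge0$.

**Proposition 6.1.** Let $\chi:(0,\infty)\to(0,\infty)$ be nondecreasing.

1. There is an asymptotically stable $Q\in\mathcal Q_8$ such that, for each $\delta>0$, $Q$ is fragile at $(\varepsilon,\delta)$ for all sufficiently small $\varepsilon$.
2. There is an asymptotically stable $Q\in\mathcal Q_4$ with the same property for $\varepsilon$ restricted to a fixed sequence tending to zero.

*Proof.* Put $\chi_1(\varepsilon)=\chi(\varepsilon/C_1)/C_1$. For $k\ge1$, we construct open sets $W_k\subset\mathcal V$ meeting $X$, marginal parameters $\mu_k\in W_k$, and numbers $\varepsilon_k>0$ with $\varepsilon_{k+1}<\varepsilon_k/2$, such that:

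- (a) $R<1/k$ on $W_k$;
- (b) the recurrence of $Q_{\mu_k}$ has a solution with $\varepsilon_k\le\|y_j\|\le C_2k^{-1/2}$ for all $j$, where $C_2$ is independent of $k$;
- (c) $\overline{W_{k+2}}\subset W_k$, and $\|Q_\mu-Q_{\mu_k}\|_1\le\chi_1(\varepsilon_{k+1})$ for all $\mu\in W_{k+2}$.

Take $W_1$ and $W_2$ to be small neighborhoods of a point of $X$. Once $W_k$ is chosen, Proposition 5.4 supplies $\mu_k$. Property (R3), transported by $\Theta_{\mu_k}$, gives (b) for a small enough $\varepsilon_k$.

We choose $W_{k+2}$ only after $\varepsilon_{k+1}$ is known. Since $\mu_k$ is marginal, $X\cap W_k$ has points arbitrarily close to $\mu_k$. A small neighborhood of a close enough point satisfies (c). It also satisfies (a), by upper semicontinuity of $R$. This completes the induction.

By compactness, there are $\mu'\in\bigcap_{k\text{ odd}}W_k$ and $\mu''\in\bigcap_{k\text{ even}}W_k$. By (a) and (R1), $Q_{\mu'}$ and $Q_{\mu''}$ are asymptotically stable. Item 2 holds for $Q_{\mu'}$ and the sequence of $\varepsilon_k$ with $k$ odd.

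For item 1, take $Q=Q_{\mu'}*Q_{\mu''}$ and let $k$ be large.

If $k$ is odd, put $Q'=Q_{\mu_k}*Q_{\mu''}$. In (14), take $u=0$ and let $v$ be the solution from (b).

If $k$ is even, put $Q'=Q_{\mu'}*Q_{\mu_k}$. Let $u$ be the solution from (b), and let $v$ solve the first equation of (14) from zero initial values. Total stability for $Q_{\mu'}$ shows that $\sup|v_j|\to0$ as $k\to\infty$.

In both cases, the windows of length eight satisfy $\varepsilon_k/C_1\le\|y_j\|\le\delta$ for all $j$, and
$$\|Q'-Q\|_1\le C_1\chi_1(\varepsilon_{k+1})=\chi(\varepsilon_{k+1}/C_1).$$
Hence $Q$ is fragile at $(\varepsilon,\delta)$ for every $\varepsilon\in[\varepsilon_{k+1}/C_1,\varepsilon_k/C_1]$. These intervals cover all small $\varepsilon$. ∎

### B. Fragile Hybrid Limit Cycles

**Theorem 6.2.** Let $n=\binom{333}{8}$. For every nondecreasing $\psi:(0,\infty)\to(0,\infty)$, there are an affine hybrid system $\mathcal H$ on $\mathbb R^n$, a hybrid limit cycle $\mathcal O$ with one jump per period and eight critical multipliers, and a compact neighborhood $M$ of $\mathcal O$ satisfying Assumption 3.1, with the following properties.

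The cycle $\mathcal O$ is globally asymptotically stable for $\mathcal H|_M$. For every compact neighborhood $K$ of $\mathcal O$ and all sufficiently small $\varepsilon>0$:

1. *(Inflation.)* $\bar\nu_K(\varepsilon)\le\psi(\varepsilon)$. In fact, $\mathcal H^{\psi(\varepsilon)}|_M$ has a complete solution in $K$ whose distance to $\mathcal O$ is always at least $3\varepsilon/2$.
2. *(Error in the Poincaré map.)* There is a polynomial map $P'$, fixing $x^*$ and satisfying $|P'-P|\le\psi(\varepsilon)$ on $M\cap D$, with a forward orbit in $K\cap M\cap D$ that never comes within $\varepsilon$ of $x^*$.
3. *(Settling.)* $J_K(\varepsilon)\ge1/\psi(\varepsilon)$.

With $n=8855$ and four critical multipliers, the same holds for $\varepsilon$ restricted to a sequence tending to zero.

*Proof.* Take $(m,d)=(8,324)$ for the first assertion and $(m,d)=(4,18)$ for the second. These give the stated values of $n=\binom{d+m+1}{m}$.

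Let $L\ge2$ be a common Lipschitz constant, in the maximum norm on the unit cube, of the maps $S_Q$ with $Q\in\mathcal Q_m$. By (5), the Poincaré map $P_Q$ of $\mathcal H_Q$ is given by a polynomial in $x$ and the coefficients of $Q$. Thus there is $C_3\ge1$ such that these polynomials satisfy
$$|P_{Q'}(x)-P_Q(x)|\le C_3\|Q'-Q\|_1$$
for $|x-x^*|\le1$ and $Q,Q'\in\mathcal Q_m$.

Put $j_\varepsilon=\lceil1/\psi(\varepsilon)\rceil+1$ and define a nondecreasing function $\chi$ by
$$\chi(4\varepsilon)=C_3^{-1}L^{-j_\varepsilon}\min\{\psi(\varepsilon),\varepsilon\}.$$
Take $Q$ from Proposition 6.1, let $\mathcal H=\mathcal H_Q$, and take $M$ from Theorem 4.1. The nonzero multipliers are the four nonreal sixth roots of unity, each occurring twice when $m=8$.

Given $K$, let $\delta_0$ be the constant in item 3 of Theorem 4.1 for $U=K\cap M$. Choose $\delta\le\min\{\delta_0,1/2\}$ so small that, whenever $\|y\|\le\delta$, the point $(0,E(y))$ lies in $U$ and the $S_Q$-orbit of $y$ has norm at most $\delta_0$.

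For all small $\varepsilon$ (along a sequence when $m=4$), $Q$ is fragile at $(4\varepsilon,\delta)$. We obtain $Q'$ with $\nu:=\|Q'-Q\|_1\le\chi(4\varepsilon)$, and a solution of its recurrence with
$$4\varepsilon\le\|y_j\|\le\delta\qquad\forall j\ge0.$$

This solution satisfies $|v_{j+m}-Q(y_j)|\le\nu\le\min\{\psi(\varepsilon),\varepsilon\}$. Item 3 of Theorem 4.1 now gives item 1.

For item 2, take $P'=P_{Q'}$ and its orbit $(0,E(y_j))$. The entries of $y_j$ are among those of $E(y_j)$, so this orbit stays at distance at least $4\varepsilon$ from $x^*$.

For item 3, let $\tilde y_j=S_Q^j(y_0)$. By induction, for $j\le j_\varepsilon$ both sequences remain in the unit cube and
$$\|\tilde y_j-y_j\|\le\nu(1+L+\dots+L^{j-1})\le\nu L^j\le\varepsilon .$$
Hence $\|\tilde y_j\|\ge3\varepsilon$ for $j\le j_\varepsilon$. Apply item 3 of Theorem 4.1 to this sequence with zero inflation. It gives a solution to $\mathcal H|_M$ from $K$ whose distance to $\mathcal O$ exceeds $\varepsilon$ throughout flight $j_\varepsilon-1$. Since $j_\varepsilon-1\ge1/\psi(\varepsilon)$, item 3 follows. ∎

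**Remark 6.3.** Item 1 shows that the positive margin in (2) cannot be bounded below by any function of $\varepsilon$ fixed in advance, even up to system-dependent constants. The solution in item 1 overshoots or anticipates the jump set by at most $\psi(\varepsilon)$. It is therefore also a solution under disturbances of that size in the tests for membership in $C$ and $D$, and the same conclusion applies to [1, Theorem 7.3].

Item 3 rules out a prescribed decay rate for the $\mathcal{KL}$ bound in [1, Theorem 7.2]. Item 2 rules out a prescribed rate, in terms of the uniform error in $P$, for the convergence of the attractors in [1, Theorem 7.14]. The error in item 2 is a worst-case change in one row of the jump map. We make no claim about a particular integration scheme.

## VII. Conclusion

The qualitative robustness theorems for hybrid limit cycles in [1] are the best possible under their hypotheses, in the sense that no general rate can be added to them. This remains true for affine systems of a fixed dimension with one transversal jump per period. A quantitative margin requires further information, such as the location of the multipliers.

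For analytic data, the margin is at least linear with no critical multiplier and at least a power with one. With four it can be arbitrarily small along a sequence of tolerances, and with eight at all small tolerances. The cases of two and three critical multipliers are not settled here. The dimensions have not been optimized, and the coefficients are real numbers produced by a limiting argument. It would be useful to know how small the margin can be for affine systems of low dimension or with rational data.
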